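# A Randomly Initialized ReLU Network with N Neurons Is Only √N Deep

Claude

*Autonomous unpublished manuscript*

**Abstract.** He-initialization keeps the theoretical variance of a ReLU network constant, yet in deep and narrow fully connected networks the empirical variance over the data vanishes. We ask how much depth can be gained by wiring the same neurons differently. We allow any feedforward graph, any division of variance among the connections, and convolutional weight sharing. We prove that if all $N$ neurons are updated in parallel, starting from zero, then after $k$ rounds the expected root-mean-square error over the data is at most $Ce^{-ck^2/N}$. The exponent is optimal up to the constant $c$, and the bound does not depend on the size of the data set. Hence, with high probability, a network either has a vanishing empirical variance or is reproduced by $O(\sqrt N)$ layers. For networks without weight sharing whose paths have length about $\lambda\sqrt N$, we also find the exact asymptotic optimum. It is attained by the fully connected network of constant width.

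**Keywords:** empirical variance · effective depth · skip connections · ReLU.

## 1 Introduction

The usual way to initialize a ReLU network is to choose the weight variances so that every neuron has the same theoretical variance [10]. Grzejdziak-Zdziarski, Tax, and Loog [7] pointed out that this says little about the *empirical* variance, which is computed over a data set for one draw of the weights. In fully connected networks of bounded width, the kurtosis of the output explodes with depth and the empirical variance vanishes. They expect that neither skip connections nor convolutions offer a way out.

Skip connections do help in one sense: narrow DenseNets have bounded fluctuations for any number of layers [13]. However, they achieve this by letting the signal bypass nearly all of those layers. This suggests a sharper question. Given $N$ neurons and freedom to wire them, how deep a computation can be initialized without losing the empirical variance? A fully connected network reaches depth $\sqrt N$, using width $\sqrt N$. With hand-picked weights, a chain reaches depth $N$.

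Kurtosis cannot settle this question. If we add a direct connection from input to output to a deep narrow network, the kurtosis still explodes, but the empirical variance survives. We therefore study typical draws directly. We show that no wiring gets past order $\sqrt N$, and that no wiring even improves on the constant of the fully connected network.

Section 2 reviews earlier work, and Section 3 defines the networks and two notions of depth. Section 4 contains the main theorem. Section 5 derives its consequences for the empirical variance and identifies the optimal wiring. Section 6 treats non-Gaussian weights and leaky ReLU, and Section 7 discusses what remains open.

## 2 Related work

Finite-width effects are well understood for particular architectures. [9] showed that fluctuations in fully connected networks are governed by the sum of the reciprocal widths. [8] proved a log-normal limit when depth and width grow proportionally, and [11] proved limit theorems for leaky ReLU networks of fixed width. For skip connections, [12] derived log-normal limits for ResNets, and [13] bounded the fluctuations of the tangent kernel of ResNets and DenseNets. A second source of decay of the empirical variance, the alignment of different inputs, was studied by [14].

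For general graphs, [3] gave a variance-preserving initialization. [18] observed experimentally that ResNets rely on relatively short paths. The parallel evaluation that we analyze is the Jacobi iteration of [17], whose general guarantee is one round per layer. To our knowledge, no earlier result bounds the usable depth at initialization over all wirings or identifies an optimal one.

Our proofs use several known ideas. Bounding a fractional moment by a change of measure comes from disordered pinning models [5]. Size-biasing along a path comes from branching processes [15]. The scale $\sqrt N$ also appears when a hidden subset of $N$ independent variables is detected by summing all of them [1], and hidden paths were studied in [2]. The additional difficulty here is that a neuron acts differently on every data point and in every round, while a single change of measure has to serve them all.

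## 3 Preliminaries

We absorb He's factor 2 into the activation and write $\phi(y)=\sqrt2\,y_+$. The letters $Z,Z'$ denote standard normal variables, and $\Phi$ is their distribution function.

**Definition 1 (He network).** *A He network has $m$ input nodes, finitely many hidden neurons divided into channels $1,\dots,N$, and an output neuron $o$, which forms channel $N+1$. Channel $l$ has weights $\sqrt{q_{lj}}\,\omega_{lj}$, where the $\omega_{lj}$ are independent standard normal and $\sum_jq_{lj}=1$. Each neuron $v$ of channel $l$ has a parent $u(v,j)$ for every $j$. The parent is either an input node or a hidden neuron of an earlier channel, and which of the two it is depends only on $(l,j)$. For $x\in\mathbb R^m$, we set $z_i=x_i$ at the input nodes and*

$$h_v=\big(\sqrt{q_{lj}}\,z_{u(v,j)}\big)_j,\qquad y_v=\langle\omega_l,h_v\rangle,\qquad z_v=\phi(y_v).$$

*The output is $y=y_o$.*

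Without weight sharing, every channel is one neuron and $N$ is the number of hidden neurons. In that case any choice of weight variances reduces to Definition 1, by dividing each neuron by its theoretical standard deviation. In a convolutional network, $N$ is the number of filters.

The data are a probability measure $\mu$ on $\mathbb R^m$, such as the empirical distribution of a data set of any size. We assume $\int x_i^2d\mu=1$ and $\int x_i^4d\mu\le\kappa_0$ for every $i$. With $\|\cdot\|$ the norm of $L^2(\mu)$, the empirical variance is

$$S^2=\|y\|^2-\Big(\int y\,d\mu\Big)^2\le\|y\|^2 .$$

Let $p_{vu}$ be the sum of the $q_{lj}$ with $u(v,j)=u$, so that $|h_v|^2=\sum_up_{vu}z_u^2$. We write $\sum'$ for a sum over hidden neurons only.

**Definition 2 (Random path).** *Start at $o$ and repeatedly move from $v$ to $u$ with probability $p_{vu}$, until an input node is reached. We write the resulting path as $\gamma=(o,v_1,\dots,v_L,i)$ and its probability as $p(\gamma)$.*

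We use $\mathbf P,\mathbf E$ for the path and $\mathbb P,\mathbb E$ for the weights. A path visits each channel at most once.

**Definition 3 (Parallel evaluation).** *Let $z_i^{[s]}=x_i$ at the input nodes for all integers $s$. For a neuron $v$ of channel $l$, let $h_v^{[s]}=0$ if $s\le0$, and let $h_v^{[s]}=(\sqrt{q_{lj}}\,z^{[s-1]}_{u(v,j)})_j$ if $s\ge1$. Put $z_v^{[s]}=\phi(\langle\omega_l,h_v^{[s]}\rangle)$. The output after $k$ rounds is $y^{[k]}=\langle\omega_{N+1},h_o^{[k+1]}\rangle$.*

Thus $y^{[k]}$ is a network with $k$ hidden layers, each a copy of the original hidden neurons with the original weights. It equals $y$ when $k\ge N$.

**Proposition 1.** *For every hidden neuron, $\mathbb E\|z_v\|^2=1$ and $\mathbb E\|z_v^{[s]}\|^2\le1$. Moreover, $\mathbb E\|y\|^2=1$ and $\mathbb E\|y^{[k]}\|^2=\mathbf P(L\le k)$.*

*Proof.* By symmetry of the weights, $\mathbb Ez_v^2=\sum_up_{vu}\mathbb Ez_u^2$ and $\mathbb E(z_v^{[s]})^2=1_{\{s\ge1\}}\sum_up_{vu}\mathbb E(z_u^{[s-1]})^2$. Iterate these identities. In the expansion of $y^{[k]}$, neuron $v_r$ appears in round $k+1-r$, so a path contributes exactly when $L\le k$. ∎

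The law of $L$ therefore describes how the theoretical variance is distributed over depths.

## 4 Theory

We now prove that $y^{[k]}$ is close to $y$ once $k\gg\sqrt N$ (Theorem 1). On average, a neuron does not increase the squared difference of two signals, but a neuron that is forced to be active doubles it. Forcing a random fraction $t$ of the channels to be active has a likelihood cost $e^{O(Nt^2)}$, and it amplifies a path of length $k$ by $e^{\Omega(tk)}$. Balancing the two gives the exponent $k^2/N$.

We force activity by shifting the weights upward. This fails when the incoming signal is concentrated on a few weak connections, so we must also show that this rarely happens along a path. Lemma 1 provides the moments needed for that step, and Lemma 2 describes the shift.

In both lemmas, $\omega$ is a standard Gaussian vector and $h,h'$ are fixed vectors. We put $y=\langle\omega,h\rangle$, $y'=\langle\omega,h'\rangle$, and

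$$D=|h-h'|,\quad R=|h|+|h'|,\quad \chi=\frac{(\phi(y)-\phi(y'))^2}{D^2},\quad \zeta=\frac{\phi(y)+\phi(y')}{R}.$$

Throughout the paper, a quotient with numerator zero is zero.

**Lemma 1.** *There is an absolute constant $K_0\ge1$ such that $\mathbb E\chi\le1$, $\mathbb E\chi^2\le12$, and $\mathbb E[\chi^{3/2}/\zeta^{1/2}]\le K_0$.*

*Proof.* We may assume $D>0$ and $|h|\ge|h'|$. By symmetry of $\omega$,

$$D^2\,\mathbb E\chi=\mathbb E\big[(y_+-y'_+)^2+(y_--y'_-)^2\big]\le\mathbb E(y-y')^2=D^2 .$$

Let $Z=(y-y')/D$ and $Z'=y/|h|$. Then $\chi\le2Z^2$, which gives the second claim.

If $\chi>0$ and $y\ne0$, then

$$\frac{|y_+-y'_+|}{y_++y'_+}\le\frac{|y-y'|}{|y|}.$$

This is immediate for $y>0$. For $y<0<y'$, the left side is 1 and the right side is larger. Since $R\le2|h|$, we get $\sqrt\chi/\zeta\le2|Z|/|Z'|$, and therefore

$$\chi^{3/2}/\zeta^{1/2}\le2^{7/4}|Z|^3|Z'|^{-1/2}.$$

By Hölder's inequality, the expectation is at most $2^{7/4}(\mathbb E|Z|^9)^{1/3}(\mathbb E|Z'|^{-3/4})^{2/3}<\infty$. ∎

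**Lemma 2.** *For every $\delta\in(0,1)$ there is $K_1\ge1$ with the following property. For every vector $\theta$ with $|\theta|\le1$ and every $t\in[0,\frac12]$, there is a function $\varphi(\omega)>0$ with $\mathbb E[1/\varphi]=1$ and $\mathbb E\varphi\le e^{K_1t^2}$, such that for all $h,h'$ with $\langle\theta,h\rangle,\langle\theta,h'\rangle\ge0$,*

$$\mathbb E[\varphi\chi]\le\exp\Big(K_1t^2-\frac t2+\frac{3t}2\,b\Big),\qquad b=1_{\{\langle\theta,h+h'\rangle<\delta R\}}.$$

*Proof.* Let $A=16/\delta$ and

$$f=\exp\big(A\langle\theta,\omega\rangle-A^2|\theta|^2/2\big)-1,\qquad\varphi=\frac1{1+tf}.$$

Then $f>-1$ and $\mathbb Ef=0$. Hence $\mathbb E[1/\varphi]=1$ and $\varphi\le1-tf+2t^2f^2$. Both $\mathbb Ef^2$ and $\mathbb E[\chi f^2]\le(12\,\mathbb Ef^4)^{1/2}$ are bounded in terms of $\delta$. Also $\mathbb E[\chi f]\ge-\mathbb E\chi\ge-1$. It remains to show that $\mathbb E[\chi f]\ge\frac12$ when $b=0$ and $D>0$.

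The function $1+f$ is the density of the law $\mathbb P'$ under which $\omega$ has mean $A\theta$. Under $\mathbb P'$, the means of $y$ and $y'$ are nonnegative and their sum is at least $16R$. Say that $\mathbb E'y\ge8R$. There are two cases.

1. If $\mathbb E'y'<4R$, then $\mathbb E'(y_+-y'_+)\ge8R-5R\ge D$. Hence $\mathbb E'\chi\ge2$.
2. If $\mathbb E'y'\ge4R$, then $y$ and $y'$ are both positive outside an event of probability at most $2\Phi(-4)$. Every Gaussian variable $X$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E'(y_+-y'_+)^2\ge\big(1-\sqrt{6\Phi(-4)}\big)\,\mathbb E'(y-y')^2\ge\tfrac34D^2 .$$

In both cases $\mathbb E[\chi f]=\mathbb E'\chi-\mathbb E\chi\ge\frac12$. ∎

The function $\varphi$ does not depend on $h$ or $h'$. This lets us treat all data points, all rounds, and all neurons of a channel at once.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every He network with $N$ hidden channels, all data $\mu$, and every $k\ge0$,*

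$$\mathbb E\,\|y-y^{[k]}\|\le3\kappa_0^{1/4}\,e^{-ck^2/N}.$$

*Proof.* We may assume $k\le N$. Put $\Gamma=e^3K_0^2$ and $\delta=(2\Gamma)^{-10}$. For channel $l$, let $\theta_l$ have entries $\sqrt{q_{lj}}$ at the positions $j$ that read hidden neurons, and zero elsewhere.

For a hidden neuron $v$ of channel $l$ and an integer $s$, we apply the notation of the lemmas to $(\omega,\theta,h,h')=(\omega_l,\theta_l,h_v,h_v^{[s]})$. This defines $D_{v,s}$, $R_{v,s}$, $\chi_{v,s}$, $\zeta_{v,s}$ and $b_{v,s}$, all of which depend on $x$. The vectors $h,h'$, and hence $b_{v,s}$, are determined by the earlier channels. The sign condition of Lemma 2 holds because hidden activations are nonnegative.

*Step 1: two path expansions.* Let $\Delta_{v,s}=z_v-z_v^{[s]}$ and $\sigma_{v,s}=z_v+z_v^{[s]}$. Then

$$\Delta_{v,s}^2=\chi_{v,s}D_{v,s}^2=\chi_{v,s}\Big({\sum_u}'p_{vu}\Delta_{u,s-1}^2+1_{\{s\le0\}}\sum_ip_{vi}x_i^2\Big).$$

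Along a path $\gamma=(o,v_1,\dots,v_L,i)$, abbreviate the index $(v_r,k+1-r)$ to $r$. Let $B(x)$ be the mean of $(y-y^{[k]})^2$ over the output weights. Iterating the last identity gives

$$B={\sum_u}'p_{ou}\Delta_{u,k}^2=\sum_{\gamma:\,L>k}p(\gamma)\,x_i^2\prod_{r=1}^L\chi_r.\tag{1}$$

Next, $\langle\theta_l,h+h'\rangle=\sum_u'p_{vu}\sigma_{u,s-1}$. This quantity is at most $R_{v,s}$, and it is at most $\delta R_{v,s}$ when $b_{v,s}=1$. Jensen's inequality also gives $R_{v,s}\ge\sum_ip_{vi}|x_i|$. Averaging the two lower bounds on $R_{v,s}$, we get

$$\sigma_{v,s}=\zeta_{v,s}R_{v,s}\ge\frac{\zeta_{v,s}}2\Big(\delta^{-b_{v,s}}{\sum_u}'p_{vu}\sigma_{u,s-1}+\sum_ip_{vi}|x_i|\Big).$$

Call a path *bad* if $\sum_{r<L}b_r\ge L/10$, and *good* otherwise. This depends on the weights and on $x$. We iterate the last inequality, starting from $\sum_u'p_{ou}\sigma_{u,k}$, and keep only the bad paths with $L>k$. For these, $2^{-L}\delta^{-\sum_{r<L}b_r}\ge\Gamma^L$. Proposition 1 then gives

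$$\mathbb E\int\sum_{\gamma\text{ bad},\,L>k}p(\gamma)\,|x_i|\,\Gamma^L\prod_{r=1}^L\zeta_r\,d\mu\le2.\tag{2}$$

Split the sum in (1) as $B=B_{\rm bad}+B_{\rm good}$.

*Step 2: bad paths.* Since $\zeta_r=0$ implies $\chi_r=0$, we can write

$$x_i^2\prod_r\chi_r=\Big(|x_i|\,\Gamma^L\prod_r\zeta_r\Big)^{1/3}\Big(|x_i|^{5/2}\,\Gamma^{-L/2}\prod_r\frac{\chi_r^{3/2}}{\zeta_r^{1/2}}\Big)^{2/3}.$$

For fixed $\gamma$ and $x$, the last product has expectation at most $K_0^L$. This follows from Lemma 1 by integrating out the channels from last to first. Moreover, $K_0\Gamma^{-1/2}=e^{-3/2}$ and $\int|x_i|^{5/2}d\mu\le\kappa_0^{5/8}$. Hölder's inequality and (2) give

$$\mathbb E\int B_{\rm bad}\,d\mu\le2^{1/3}\kappa_0^{5/12}e^{-k}.\tag{3}$$

*Step 3: good paths.* Let $t=k/(6K_1N)\le\frac12$. Let $\varphi_l$ be the function that Lemma 2 gives for $\theta_l$ and $t$, and put $G=\prod_{l=1}^N\varphi_l(\omega_l)$. Then $G$ does not depend on $x$, and $\mathbb E[1/G]=1$. For fixed $\gamma$ and $x$, integrating out the channels from last to first gives

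$$\mathbb E\Big[G\prod_{r=1}^L\chi_r\,e^{t/2-3tb_r/2}\Big]\le e^{K_1Nt^2}.$$

If $\gamma$ is good and $L>k$, then $\sum_{r\le L}b_r\le L/10+1$, and so $\sum_r(t/2-3tb_r/2)\ge tk/3-1$. Summing over $\gamma$ and integrating over $x$, we obtain

$$\mathbb E\Big[G\int B_{\rm good}\,d\mu\Big]\le e^{1+K_1Nt^2-tk/3}=e^{1-k^2/(36K_1N)}.\tag{4}$$

*Step 4: conclusion.* By the Jensen and Cauchy–Schwarz inequalities,

$$\mathbb E\|y-y^{[k]}\|\le\Big(\mathbb E[1/G]\;\mathbb E\Big[G\int B_{\rm good}\,d\mu\Big]\Big)^{1/2}+\Big(\mathbb E\int B_{\rm bad}\,d\mu\Big)^{1/2}.$$

Insert (3) and (4), and use $k\ge k^2/N$, $\kappa_0\ge1$ and $e^{1/2}+2^{1/6}<3$. This proves the theorem with $c=1/(72K_1)$. ∎

The exponent cannot be improved, apart from the value of $c$.

**Proposition 2.** *For all $0\le k<N$ there is a He network with $N$ hidden neurons such that, for all data $\mu$,*

$$\mathbb E\,\|y-y^{[k]}\|\ge(3\kappa_0)^{-1/2}e^{-5(k+1)^2/N}.$$

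*Proof.* Take a fully connected network with $d=k+1$ hidden layers of width $w=\lfloor N/d\rfloor\ge N/(2d)$, and leave the other neurons unused. Then $y^{[k]}=0$.

For fixed $x$, the variable $|h_o|^2$ has the law of $\Pi\,|x|^2/m$, where $\Pi$ is a product of $d$ independent averages of $w$ independent copies of $\phi(Z)^2$. Since $\phi(Z)^2$ has mean 1 and variance 5,

$$\mathbb E\|y\|^4\le3\kappa_0(1+5/w)^d\le3\kappa_0e^{10d^2/N}.\tag{5}$$

As $\mathbb E\|y\|^2=1$, Hölder's inequality gives $\mathbb E\|y\|\ge(\mathbb E\|y\|^4)^{-1/2}$. ∎

## 5 Vanishing empirical variance

Theorem 1 forces every wiring to choose between depth and empirical variance.

**Corollary 1.** *For every He network, all data $\mu$, every $k\ge0$ and every $\varepsilon>0$,*

$$\mathbb P\big(S\ge\varepsilon\ \text{ and }\ \|y-y^{[k]}\|\ge\varepsilon S\big)\le3\kappa_0^{1/4}\varepsilon^{-2}e^{-ck^2/N},$$

$$\mathbb ES\le\mathbf P(L\le k)^{1/2}+3\kappa_0^{1/4}e^{-ck^2/N}.$$

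*In particular, if $\kappa_0$ is fixed and $L/\sqrt N\to\infty$ in probability, then $S\to0$ in probability, however fast the data set grows.*

*Proof.* The first bound is Markov's inequality. The second follows from $S\le\|y^{[k]}\|+\|y-y^{[k]}\|$ and Proposition 1. ∎

The threshold is attained. In a fully connected network, the triangle inequality in $L^2(\mathbb P)$ gives $\mathbb E(y(x)-y(x'))^2\ge(|x|-|x'|)^2/m$, so $\mathbb ES^2\ge\mathrm{Var}_\mu(|x|)/m$. By (5), when depth and width both equal $\sqrt N$, the empirical variance does not vanish on any fixed data whose norms are not all equal.

We now compare wirings at the critical scale $L\approx\lambda\sqrt N$. For the rest of this section there is no weight sharing, and the hidden neurons are numbered $1,\dots,N$. We also assume that the input is *read densely*: for every neuron $v$, the value $p_{vi}=p_{v0}/m$ is the same for all input nodes $i$. We allow $p_{v0}=0$.

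Let $Q=\int|h_o|^2d\mu$. This is the empirical second moment of the output, averaged over the output weights only. Its mean is 1 for every wiring. The truncated mean $\mathbb E\min(Q,\tau)$ discounts the part of that mean which comes from exceptionally large draws.

We first remove the data. Let $\nu$ be the standard Gaussian measure on $\mathbb R^N$. From now on, $\omega=(\omega_v)_{v\le N}$ denotes only the hidden-to-hidden weights, where each $\omega_v\in\mathbb R^N$ is standard Gaussian and may have unused entries. For $g\in\mathbb R^N$, define

$$\bar h_v=\big(\sqrt{p_{vu}}\,z_u\big)_{u\text{ hidden}},\qquad z_v=\phi\big(\sqrt{p_{v0}}\,g_v+\langle\omega_v,\bar h_v\rangle\big),\qquad H_v^2=p_{v0}+|\bar h_v|^2 .$$

For fixed $x$, the contributions of the input to the hidden neurons have the joint law of $(\sqrt{p_{v0}}\,g_v|x|/\sqrt m)_v$ with $g\sim\nu$. Positive homogeneity therefore gives

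$$\mathbb E[Q\mid\omega]=V:=\int H_o^2\,d\nu.\tag{6}$$

Below, $\mathbb E$ also averages over $g\sim\nu$, so that $\mathbb EH_v^2=1$.

The next lemma says that at most neurons of a long path, the incoming signal points in a direction that hardly depends on $g$. We prove it in Appendix A.

**Lemma 3.** *There are unit vectors $n_v$, depending only on $\omega_1,\dots,\omega_{v-1}$, such that $\epsilon_v=1-\langle n_v,\bar h_v\rangle/H_v$ lies in $[0,1]$ and, for every $K>1$,*

$$\sum_{v=1}^N\mathbf P(v\in\gamma)\,\mathbb E[H_v^2\epsilon_v]\le K\sqrt{2\pi\,\mathbf EL}+\frac{3\,\mathbf EL}{\log K}.$$

**Theorem 2.** *Consider any sequence of such networks and of data, with $N\to\infty$ and $\mathbf E|L/\sqrt N-\lambda|\to0$ for some $\lambda\in(0,\infty)$. Let $\Lambda=\exp(\sqrt5\lambda Z-\frac52\lambda^2)$. Then, for every $\tau>0$,*

$$\limsup\mathbb E\min(Q,\tau)\le\mathbb E\min(\Lambda,\tau),\qquad\limsup\mathbb E\sqrt Q\le e^{-5\lambda^2/8}.$$

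*For fully connected networks of constant width, both quantities converge to these upper bounds.*

*Proof.* By (6) and concavity, $\mathbb E\min(Q,\tau)\le\mathbb E\min(V,\tau)$. Put $\xi_v=z_v^2/H_v^2$. Then $H_o^2=\sum_\gamma p(\gamma)\prod_{v\in\gamma}\xi_v$, where the product runs over hidden neurons.

Let $\tilde{\mathbb P}$ be the law of $(\gamma,\omega,g)$ with density $\prod_{v\in\gamma}\xi_v$ relative to the law under which they are independent. Each $\xi_v$ has conditional mean at most 1, and $\mathbb EH_o^2=1$. Hence the product has mean exactly 1 for every possible path. It follows that, under $\tilde{\mathbb P}$:

- the path $\gamma$ keeps its law, and $\omega$ has density $V$;
- given $\gamma$ and the variables of the earlier neurons, $(g_v,\omega_v)$ is standard Gaussian if $v\notin\gamma$, and has density $\xi_v$ relative to the standard Gaussian if $v\in\gamma$.

Define

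$$\eta_v=\phi(\langle\omega_v,n_v\rangle)^2,\qquad T=\frac1{\sqrt{5N}}\sum_{v=1}^N(\eta_v-1).$$

These are functions of $\omega$ alone. Under $\mathbb P$, the $\eta_v$ are independent copies of $\phi(Z)^2$, so $T$ converges in law to $Z$. Under $\tilde{\mathbb P}$ and given $\gamma$, the $\eta_v$ with $v\notin\gamma$ are still independent copies of $\phi(Z)^2$.

For $v\in\gamma$, take $Z,Z'$ jointly Gaussian with correlation $1-\epsilon_v$. The conditional mean of $\eta_v$ under $\tilde{\mathbb P}$ is

$$\mathbb E[\phi(Z)^2\phi(Z')^2]=6-\tfrac12\mathbb E\big(\phi(Z)^2-\phi(Z')^2\big)^2=6-O(\epsilon_v),$$

because $|\phi(Z)^2-\phi(Z')^2|\le2|Z-Z'|(|Z|+|Z'|)$. The conditional second moment of $\eta_v$ is bounded by an absolute constant.

The martingale part of $\sum_{v\in\gamma}\eta_v$ thus has variance $O(\mathbf EL)=O(\sqrt N)$. For the remaining part, we sum over the paths through each $v$ and apply Lemma 3 with $K=N^{1/8}$:

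$$\tilde{\mathbb E}\sum_{v\in\gamma}\epsilon_v=\sum_v\mathbf P(v\in\gamma)\,\mathbb E[H_v^2\epsilon_v]=o(\sqrt N).$$

Hence $N^{-1/2}\sum_{v\in\gamma}(\eta_v-1)\to5\lambda$ in probability. Under $\tilde{\mathbb P}$, therefore, $T$ converges in law to $Z+\sqrt5\lambda$.

Choose $t$ with $\exp(\sqrt5\lambda t-\frac52\lambda^2)=\tau$. Then

$$\begin{aligned}\mathbb E\min(V,\tau)&\le\tilde{\mathbb P}(T\le t)+\tau\,\mathbb P(T>t)\\&\to\Phi(t-\sqrt5\lambda)+\tau(1-\Phi(t))=\mathbb E\min(\Lambda,\tau).\end{aligned}$$

For a fully connected network of depth $d$ and width $w$, we have $d/w=L^2/N\to\lambda^2$. Here $Q$ is an average, with respect to the probability measure $(|x|^2/m)\,d\mu$, of variables with the law of $\Pi$ from Proposition 2. By concavity and Appendix B(3),

$$\mathbb E\min(Q,\tau)\ge\mathbb E\min(\Pi,\tau)\to\mathbb E\min(\Lambda,\tau).$$

Finally, $\sqrt q=\frac14\int_0^\infty\min(q,\tau)\tau^{-3/2}d\tau$ and $\mathbb E\min(Q,\tau)\le\min(1,\tau)$. The claims about $\mathbb E\sqrt Q$ follow from the reverse Fatou lemma and dominated convergence, since $\mathbb E\sqrt\Lambda=e^{-5\lambda^2/8}$. ∎

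Since $\mathbb ES\le\mathbb E\sqrt Q$, every wiring covered by Theorem 2 satisfies $\limsup\mathbb ES\le e^{-5\lambda^2/8}$.

## 6 Other weight distributions and negative slopes

The setting of [7] allows any symmetric weights and leaky ReLU. The scale $\sqrt N$ persists there, although we prove a weaker rate in a weaker norm.

In this section, there is no weight sharing and the $\omega_{lj}$ are any independent symmetric variables of variance 1. The activation $\phi$ is leaky ReLU with negative slope $a\in(-1,1)$, multiplied by $\sqrt{2/(1+a^2)}$. We put $\beta=(1-a^2)/(1+a^2)$.

**Proposition 3.** *For every such network and every $k\ge1$ there is $j\in\{0,\dots,k-1\}$, depending only on $(p_{vu})$, $a$ and $k$, such that*

$$\mathbb E\int|y-y^{[j]}|\,d\mu\le3\Big(\frac{\sqrt N}{\beta k}\Big)^{1/2}.$$

*Proof.* We have $\phi(y)=c_1y+c_2|y|$ with $c_1^2+c_2^2=1$ and $2c_1c_2=\beta$. For a symmetric pair $(y,y')$, the cross term in $(\phi(y)-\phi(y'))^2$ is odd. Hence $\mathbb E(\phi(y)-\phi(y'))^2\le\mathbb E(y-y')^2$.

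Fix $x$, $j$ and $\varepsilon>0$. For hidden $v$, put

$$\alpha_v=\mathbf P(L>j,\ v_{j+1}=v),\qquad A_v={\sum_{u\le v}}'\alpha_u|h_u|^2,\qquad I_v=(A_v+\varepsilon)^{-1/2}.$$

The variable $I_v$ is determined by the neurons before $v$, and it is nonincreasing in $v$. With $\Delta_{v,s}=z_v-z_v^{[s]}$, we therefore have

$$\mathbb E[I_v\Delta_{v,s}^2]\le{\sum_u}'p_{vu}\mathbb E[I_u\Delta_{u,s-1}^2]\quad(s\ge1),\qquad\mathbb E[I_v\Delta_{v,0}^2]=\mathbb E[I_v|h_v|^2].$$

Iterating gives

$$\mathbb E[I_N(y-y^{[j]})^2]\le\mathbb E\sum_v(A_v-A_{v-1})I_v\le2\,\mathbb E\sqrt{A_N}.$$

Apply the Cauchy–Schwarz inequality and let $\varepsilon\to0$, to get $\mathbb E|y-y^{[j]}|\le\sqrt2\,\mathbb E\sqrt{A_N}$.

Now let $t=1/(2\sqrt N)$ and $G=\prod_{v\le N}(1-t\operatorname{sgn}y_v)$. Each $y_v$ is conditionally symmetric, and $z_v^2=y_v^2(1+\beta\operatorname{sgn}y_v)$. Hence

$$\mathbb E[1/G]\le(1-t^2)^{-N}\le\tfrac43,\qquad\mathbb E[Gz_v^2]=(1-\beta t)\,\mathbb E[G|h_v|^2].$$

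It follows that $\int\mathbb E[GA_N]\,d\mu=\mathbf E[(1-\beta t)^{L-j-1};L>j]$. The sum of these numbers over all $j\ge0$ is at most $1/(\beta t)$. One of the first $k$ is therefore at most $2\sqrt N/(\beta k)$. For this $j$, the Cauchy–Schwarz inequality bounds the error by $\big(\frac{16}3\sqrt N/(\beta k)\big)^{1/2}$. ∎

## 7 Discussion

The vanishing empirical variance of [7] is one case of a constraint on every wiring with independent random weights. With $N$ neurons, the computation settles after order $\sqrt N$ rounds, and whatever theoretical variance lies deeper is carried by rare initializations. Random skip connections can preserve the empirical variance only by keeping a share of the paths within that length. In a convolutional network the budget $N$ counts filters, so larger images and larger kernels do not add to it.

Our results have several limits. The constant $c$ produced by the proof of Theorem 1 is far too small for numerical use, and the exact constant of Theorem 2 concerns the output, not the error of parallel evaluation. We do not know whether the rate $e^{-ck^2/N}$, or the optimality of the fully connected network, holds for all symmetric weight distributions. Finally, deterministic identity shortcuts, normalization layers and attention fall outside Definition 1. So does the deterministic ZerO initialization [16], which [7] found to train at depths where random initializations fail.

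## A Proof of Lemma 3

Let $n_v$ be the direction of $\int\bar h_v\,d\nu$, or a fixed unit vector if this integral is zero. Since $\bar h_v$ has nonnegative entries, $\epsilon_v\in[0,1]$. Put $M_v=\int H_v\,d\nu$. Then

$$H_v^2\epsilon_v\le KM_vH_v\epsilon_v+H_v^2\,1_{\{H_v>KM_v\}}.\tag{7}$$

We bound the two terms separately.

*The first term.* Let $g'$ be an independent copy of $g$, and mark the quantities computed from it by a prime. Given the variables of the earlier neurons, the two pre-activations at $v$ have correlation $\rho_v=\langle\bar h_v,\bar h'_v\rangle/(H_vH'_v)\in[0,1]$. By Appendix B(1), for $\rho\in[0,1]$,

$$J(\rho)-\rho=\frac1\pi\int_\rho^1\arccos s\,ds\ge\frac{(1-\rho)^2}{2\pi}.$$

Let $d_v=\mathbb E[H_vH'_v(J(\rho_v)-\rho_v)]\ge0$. Then $\mathbb E[z_vz'_v]=d_v+\sum_u'p_{vu}\mathbb E[z_uz'_u]$. Iterating from the output gives

$$\sum_v\mathbf P(v\in\gamma)\,d_v={\sum_u}'p_{ou}\mathbb E[z_uz'_u]\le1.\tag{8}$$

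For fixed $\omega$, we have $\int H_v\epsilon_v\,d\nu=M_v-|\int\bar h_v\,d\nu|$. Therefore

$$M_v\int H_v\epsilon_v\,d\nu\le M_v^2-\Big|\int\bar h_v\,d\nu\Big|^2=\iint H_vH'_v(1-\rho_v)\,d\nu\,d\nu .$$

Since $\mathbb E[H_vH'_v]\le1$, the Cauchy–Schwarz inequality bounds the expectation of the right side by $\sqrt{2\pi d_v}$. We have $\sum_v\mathbf P(v\in\gamma)=\mathbf EL$, so (8) and another application of Cauchy–Schwarz give

$$\sum_v\mathbf P(v\in\gamma)\,\mathbb E[M_vH_v\epsilon_v]\le\sqrt{2\pi\,\mathbf EL}.\tag{9}$$

*The second term.* Let $\nabla$ denote the gradient in $g$. All functions involved are Lipschitz in $g$, and the parents of $v$ do not depend on $g_v$. Almost everywhere,

$$|\nabla z_v|^2=2\cdot1_{\{z_v>0\}}\Big(p_{v0}+\Big|{\sum_u}'\sqrt{p_{vu}}\,\omega_{vu}\nabla z_u\Big|^2\Big).$$

Negating $(g_v,\omega_v)$ preserves the bracket and negates the pre-activation. Hence $\mathbb E|\nabla z_v|^2\le p_{v0}+\sum_u'p_{vu}\mathbb E|\nabla z_u|^2$, which is at most 1 by induction. As $|\nabla H_v|^2\le\sum_u'p_{vu}|\nabla z_u|^2$, Appendix B(2) gives $\mathbb E\operatorname{Ent}(H_v^2)\le2$.

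Fix $\omega$ and let $V_v=\int H_v^2d\nu$. If $V_v=0$, the second term of (7) is zero. Otherwise, Jensen's inequality for the probability measure $H_v^2\,d\nu/V_v$ gives $V_v\log(V_v/M_v^2)\le\operatorname{Ent}(H_v^2)$. Thus

$$\int H_v^2\log\frac{H_v^2}{M_v^2}\,d\nu\le2\operatorname{Ent}(H_v^2).$$

The integrand is at least $-M_v^2/e$, and $\mathbb EM_v^2\le1$. Consequently,

$$\mathbb E\big[H_v^2\,1_{\{H_v>KM_v\}}\big]\le\frac{4+1/e}{2\log K}\le\frac3{\log K}.$$

Together with (7) and (9), this proves the lemma. ∎

## B Cited results

1. *Arc-cosine kernel* [4]. If $Z,Z'$ are jointly Gaussian with correlation $\rho$, then
$$\mathbb E[\phi(Z)\phi(Z')]=J(\rho)=\frac1\pi\Big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\Big).$$

2. *Gaussian logarithmic Sobolev inequality* [6]. For every Lipschitz function $F$ on $\mathbb R^N$,
$$\operatorname{Ent}(F^2):=\int F^2\log\frac{F^2}{\int F^2d\nu}\,d\nu\le2\int|\nabla F|^2d\nu .$$

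3. *Log-normal limit* [8]. Let $\Pi$ be a product of $d$ independent averages of $w$ independent copies of $\phi(Z)^2$. If $d,w\to\infty$ with $d/w\to\lambda^2$, then $\Pi$ converges in law to $\exp(\sqrt5\lambda Z-\frac52\lambda^2)$.
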